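# The Exact Price of Lipschitz and Comparator-Norm Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when the learner has no bound on the gradients and none on the comparator. The scale-free algorithm of Mhammedi and Koolen (2020) and its successors pay for this with a term cubic in the comparator norm and a term that grows with the horizon. We give a scale-free algorithm whose second term is also controlled by the square root of the largest one-step relative increase of the maximum gradient norm. The earlier dependence on that quantity was exponential. The main term of our bound has the optimal constant $\sqrt2$, and the constants in the penalty are optimal as well. More generally, for every convex superlinear price in the Lipschitz constant, we determine the best possible price in the comparator norm. We also give a full-matrix version and an application to smooth losses.

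## 1. Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $\hat w_t$ in a convex set $\mathcal W\subseteq\mathbb R^d$ and then sees a sub-gradient $g_t$ of a convex loss $f_t$ at that point. Its regret against a comparator $w\in\mathcal W$ is at most
$$R_T(w):=\sum_{t=1}^T\langle g_t,\hat w_t-w\rangle .$$
We want bounds of order $\|w\|\sqrt{V_T}$ up to logarithms, where $V_T:=\sum_t\|g_t\|^2$, from algorithms that know neither $\|w\|$ nor $L:=\max_t\|g_t\|$. Preferably the algorithm is *scale-free*: rescaling all gradients by a common positive factor leaves its predictions unchanged.

Some additive penalty is unavoidable (Cutkosky and Boahen, 2017), and three kinds are known. Write $L_t:=\max_{s\le t}\|g_s\|$.

- Cutkosky and Boahen (2017) pay a penalty exponential in $\max_t L_t/L_{t-1}$.
- Building on Cutkosky (2019), Mhammedi and Koolen (2020) obtain a scale-free algorithm whose regret is, up to lower-order terms,
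$$O\Big(\|w\|\sqrt{V_T\ln(\|w\|T)}+L\|w\|^3+L\sqrt{\max_{t\le T}B_t}\Big),\qquad B_t:=\sum_{s\le t}\frac{\|g_s\|}{L_t}.\tag{1}$$
Jacobsen and Cutkosky (2022) and Zhang et al. (2024) improve the underlying algorithm but keep the reduction that produces the last two terms.
- Cutkosky and Mhammedi (2024) give up scale-freeness and pay $\gamma\|w\|^2+L^2/\gamma$, or another conjugate pair, up to logarithms. Setting $\gamma=L_1$ restores scale-freeness, but puts the range ratio $L/L_1$ outside the logarithms.

**Contributions.** Let $G_t:=\sum_{s\le t}g_s$ and $\Delta_t:=L_t-L_{t-1}$. Our main result (Theorem 8) is a scale-free algorithm with
$$R_T(w)\le\|w\|\sqrt{2V_T\Lambda}+3\sqrt{V_T}+L\|w\|\big(\Lambda+\tfrac52\big)+\tfrac13L\|w\|^3+L\sqrt{K_T},$$
where $\Lambda=\ln(1+7\|w\|\ln(e+\|w\|))$ and
$$K_T:=\max_{2\le t\le T}\frac{\min\{\|G_{t-1}\|,\ \frac29\Delta_t\}}{L_{t-1}}\qquad(K_1:=0).\tag{2}$$
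We always have
$$K_T\le\max_tB_t\qquad\text{and}\qquad K_T\le\max_{t\ge2}L_t/L_{t-1}.$$
So the penalty is never larger than in (1), and it grows only if a single gradient dwarfs all its predecessors. For example, if $\|g_t\|=t^{-1/2}$ and $w$ is fixed, then (1) is of order $T^{1/4}$, while our bound is $O(\sqrt{\ln T})$. The constant $\sqrt2$ meets the lower bound of Zhang et al. (2022). Zhang et al. (2024) approach this constant with an additive term that diverges in the limit.

We show that both the shape and the constants of the new penalty are optimal (Theorem 14). We also determine the whole trade-off (Theorem 13). If the learner may pay $\phi(L)$ for not knowing $L$, then the optimal price in $x=\|w\|$ is
$$\psi(x)=x\int_0^x\frac{\phi^\star(s)}{s^2}\,ds ,$$
in the sense that $\psi(cx)$ is achievable for every $c>1$ and for no $c<1$. This can exceed the conjugate $\phi^\star$ by an unbounded factor.

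Finally, Theorem 11 gives one algorithm that attains, up to constants, both the scalar and the full-matrix bound of Mhammedi and Koolen (2020). Those two bounds are incomparable.

**Related Work.** The closest technique is the virtual clipping of Zhao et al. (2026). They add a quadratic to the regularizer and let its strong convexity absorb the error from the gradient clipping of Cutkosky (2019). This gives the quadratic penalty without logarithms, so that case of our upper bound is theirs. Grand-Clément et al. (2026) use a related correction based on $\sum_t\Delta_t^2$. We keep the idea of an added regularizer but do not need strong convexity, which is what allows the scale-free cubic and general penalties.

Our potentials mix over learning rates. Improper priors were used for this by Koolen and van Erven (2015) and truncated at the running gradient scale by Mhammedi et al. (2019). Mixtures were applied to unconstrained learning by van der Hoeven (2019). The hyperbolic cosine of a norm comes from Pinelis (1994); see Martinez-Taboada and Ramdas (2024) for an empirical Bernstein form. Reducing to collinear gradients goes back to McMahan and Orabona (2014), and our decaying schedule follows Jacobsen and Cutkosky (2022). Chen et al. (2021) obtain full-matrix bounds for unknown $L$ by aggregating learners on growing domains.

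**Outline.** Section 2 contains the reduction and Section 3 the algorithms. Section 4 gives lower bounds, and Section 5 treats smooth losses. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Setting and Notation

The set $\mathcal W$ is closed and convex, contains $0$, and may be unbounded. Our algorithms predict $0$ until they see a nonzero gradient, so we assume $g_1\ne0$. Put $L_0=0$ and define the clipped gradients $\bar g_t:=g_tL_{t-1}/L_t$. They satisfy
$$\|\bar g_t\|\le L_{t-1},\qquad\|g_t-\bar g_t\|=\Delta_t .$$
Let $\mathbf V_t:=\sum_{s\le t}g_sg_s^\top$ and $\bar{\mathbf V}_t:=\sum_{s\le t}\bar g_s\bar g_s^\top\preceq\mathbf V_t$. A star denotes the Fenchel conjugate.

### 2.2 A Reduction Based on Radial Hints

The reduction has two ingredients. The first handles the clipped gradients.

**Definition 1.** Let $\Psi_t:\mathbb R^d\to[0,\infty)$, $t\ge1$, be convex, differentiable and determined by $g_1,\dots,g_t$, with $\Psi_t(0)=0$ and $\Psi_t^\star$ finite everywhere. We call $(\Psi_t)$ *admissible with costs* $(a_t)$ if
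$$\Psi_t(\theta-\bar g_t)\le\Psi_{t-1}(\theta)-\langle\bar g_t,\nabla\Psi_{t-1}(\theta)\rangle+a_t\qquad\text{for all }\theta\in\mathbb R^d,\ t\ge2.\tag{3}$$

The second handles what clipping removes. We guess the size of the next jump $\Delta_t$, and let the guess $\ell(s)$ grow with the distance $s$ from the origin.

**Definition 2.** A *profile* is a non-decreasing $\ell:(0,\infty)\to[0,\infty)$ with $\int_0^1\ell(s)\,ds/s<\infty$. Its *comparator price* and *jump price* are
$$\psi(x):=\int_0^x\Big(\frac xs-1\Big)\ell(s)\,ds,\qquad\phi(z):=\int_0^\infty(z-\ell(s))_+\,ds\qquad(x,z\ge0).$$

Both prices are convex, non-decreasing and zero at $0$, and $\phi$ is finite when $\ell$ is unbounded. We will use
$$\psi'(x)=\int_0^x\frac{\ell(s)}s\,ds,\qquad N(x):=\int_0^x\ell(s)\,ds=x\psi'(x)-\psi(x).\tag{4}$$

**Lemma 3.** *Let $(\Psi_t)$ be admissible with costs $(a_t)$ and let $q>1$. Let $\ell_1\le\ell_2\le\cdots$ be profiles, where $\ell_t$ is determined by $g_1,\dots,g_t$ and has comparator price $\psi_t$. Predict $\hat w_1=0$ and*
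$$\hat w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}F_t(w),\qquad F_t(w):=\langle G_t,w\rangle+\Psi_t^\star(w)+\psi_t(\|w\|)+(q+1)L_t\|w\|.\tag{5}$$
*Then $\psi_{t-1}'(\|\hat w_t\|)\le\|G_{t-1}\|$ for $t\ge2$. Moreover, for all $T\ge1$ and $w\in\mathcal W$,*
$$R_T(w)\le\Psi_T^\star(w)+\sum_{t=2}^Ta_t+(q+1)L\|w\|+\psi_T(\|w\|)+\sum_{t=2}^T\int_0^{\|\hat w_t\|}\big(\Delta_t-\beta\ell_{t-1}(s)\big)_+ds,\tag{6}$$
*with $\beta=1-1/q$. If every $\ell_t$ is a multiple of $s^{1/(q-1)}$, then (6) holds with $\beta=1$.*

The proof is in Appendix A. Black-box clipping charges $\Delta_t\|\hat w_t\|$ for a jump. In (6), we are charged only for the radii at which the jump exceeded the guess.

### 2.3 Outlook

It remains to find admissible potentials with small conjugates and small costs. The reduction feeds them only shrunken copies of the true gradients, so directional information is preserved on any domain.

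## 3. Scale-Free Algorithms with a Jump Penalty

Both of our potentials are mixtures over a scale $\lambda>0$ under Lebesgue measure. This prior singles out no scale, so neither a range ratio nor restarts arise.

**Definition 4.** A *betting family* consists of functions $E_\lambda(\theta;\mathbf V,h)$, for $\lambda,h>0$ and $\mathbf V\succeq0$. They are convex, even and differentiable in $\theta\in\mathbb R^d$, non-increasing in $h$, and satisfy:

- **(E1)** $E_\lambda(\theta+g;\mathbf V+gg^\top,h)\le E_\lambda(\theta;\mathbf V,h)+\langle g,\nabla E_\lambda(\theta;\mathbf V,h)\rangle$ whenever $\|g\|\le h$.
- **(E2)** $E_\lambda(0;\mathbf V,h)\le1$, and $m(\mathbf V,h):=\int_0^\infty(1-E_\lambda(0;\mathbf V,h))\,d\lambda\le h+\sqrt{\pi\operatorname{tr}\mathbf V/2}$.
- **(E3)** $P(\theta;\mathbf V,h):=\int_0^\infty(E_\lambda(\theta;\mathbf V,h)-E_\lambda(0;\mathbf V,h))\,d\lambda$ and its conjugate in $\theta$ are finite everywhere.

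Fix $\epsilon>0$. We weight the mixture by one of two schedules, each with an associated cost $A_T$.

- *Constant:* $\epsilon_t:=\epsilon$, and $A_T:=3\epsilon\sqrt{V_T}$.
- *Decaying:* $\epsilon_t:=\dfrac{\epsilon\,2^{-k_t/2}}{(k_t+1)(k_t+2)}$ with $k_t:=\big\lfloor\log_2\max_{s\le t}V_s/L_s^2\big\rfloor$, and $A_T:=4\epsilon L$.

Since $1\le V_s/L_s^2\le s$, the decaying schedule has $\epsilon/\epsilon_T\le\sqrt T\log_2^2(4T)$.

**Lemma 5.** *For any betting family and either schedule, the potentials $\Psi_t:=\epsilon_tP(\,\cdot\,;\bar{\mathbf V}_t,L_t)$ are admissible with $\sum_{t=2}^Ta_t\le A_T$.*

The lemmas of this section are proved in Appendix B.

### 3.1 FreeJump: Optimal Constants Without Hints

With $V=\operatorname{tr}\mathbf V$, let
$$E_\lambda(\theta;\mathbf V,h):=\cosh\Big(\frac{\|\theta\|}\lambda\Big)\exp\Big(-\frac V{2\lambda(\lambda-h)}\Big)\ \text{ if }\lambda>h,\qquad E_\lambda:=0\ \text{ otherwise.}\tag{7}$$
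At $h=0$, the function $P-m$ is a multiple of the continuous-time potential of Harvey et al. (2020) and Zhang et al. (2022). Define
$$\Lambda(u):=\ln\big(1+7u\ln(e+u)\big),$$
so that $\Lambda(u)\sim\ln u$ as $u\to\infty$.

**Lemma 6.** *The functions (7) form a betting family. For every $\epsilon>0$ and $w\in\mathbb R^d$, with $\Lambda=\Lambda(\|w\|/\epsilon)$,*
$$(\epsilon P)^\star(w)\le\|w\|\big(\sqrt{2V\Lambda}+h\Lambda\big).$$

**Definition 7 (FreeJump).** FreeJump is the rule (5) with the potentials of Lemma 5 for the family (7), with $q=3/2$ and $\ell_t(s)=2L_ts^2$. That is,
$$\hat w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\ \langle G_t,w\rangle+\Psi_t^\star(w)+L_t\big(\tfrac13\|w\|^3+\tfrac52\|w\|\big).$$

**Theorem 8.** *FreeJump is scale-free. Under either schedule, for all gradient sequences, $T\ge1$ and $w\in\mathcal W$,*
$$R_T(w)\le\|w\|\sqrt{2V_T\Lambda_T}+L\|w\|\big(\Lambda_T+\tfrac52\big)+A_T+\tfrac13L\|w\|^3+L\sqrt{K_T},$$
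*where $\Lambda_T:=\Lambda(\|w\|/\epsilon_T)$ and $K_T$ is as in (2).*

*Proof.* Substituting $\lambda\to c\lambda$ shows that $P(c\theta;c^2\mathbf V,ch)=cP(\theta;\mathbf V,h)$. So multiplying the gradients by $c$ multiplies $F_t$ by $c$ and leaves its minimizer unchanged.

Lemma 3 applies with $\beta=1$ and $\psi_t(x)=L_tx^3/3$. Its first claim gives $\|\hat w_t\|^2\le\|G_{t-1}\|/L_{t-1}$. Hence the $t$-th integral in (6) is at most $\Delta_t\sqrt{\|G_{t-1}\|/L_{t-1}}$. It is also at most
$$\int_0^\infty(\Delta_t-2L_{t-1}s^2)_+\,ds=\Delta_t\sqrt{\frac{2\Delta_t}{9L_{t-1}}}.$$
The integrals therefore sum to at most $\sqrt{K_T}\sum_t\Delta_t\le L\sqrt{K_T}$. Lemmas 5 and 6 bound the other terms. ∎

The constant schedule removes $T$ from the logarithm in (1). The decaying schedule keeps it, and in return the regret against the origin is only $L(4\epsilon+\sqrt{K_T})$.

On $\mathcal W=\mathbb R^d$, the prediction is a non-negative multiple of $-G_t$. A round then costs $O(d)$ operations plus one scalar convex problem involving a one-dimensional integral. There is no closed form, and we treat these computations as exact.

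**Remark 9.** If $\mathcal W$ lies in a ball of radius $r$ about the origin, taking $\ell_t=0$ replaces the last two terms in Theorem 8 by $Lr$.

If instead $\mathcal W=\mathbb R^d$ and non-decreasing hints $h_t\ge L_t$ are given, predict $\hat w_t=\epsilon\nabla P(-G_{t-1};\mathbf V_{t-1},h_t)$. Integrating (E1) and telescoping $P-m=\int(E_\lambda-1)\,d\lambda$ gives
$$\sum_t\langle g_t,\hat w_t\rangle\le\epsilon\, m(\mathbf V_T,h_T)-\epsilon P(-G_T;\mathbf V_T,h_T).$$
With $\Lambda=\Lambda(\|w\|/\epsilon)$, Fenchel's inequality and Lemma 6 yield
$$R_T(w)\le\|w\|\sqrt{2V_T\Lambda}+h_T\|w\|\Lambda+\epsilon\big(h_T+\sqrt{\pi V_T/2}\big).$$

### 3.2 Matrix-FreeJump: Directional Variance at Every Scale

Fix $\gamma>1$, put $\rho:=(1-1/\gamma)/3$, and let
$$E_\lambda(\theta;\mathbf V,h):=\frac{\exp\Big(\max_{\|\eta\|\le\rho/h}\big\{\langle\eta,\theta\rangle-\frac\gamma2\eta^\top(\lambda^2I+\mathbf V)\eta\big\}\Big)}{\sqrt{\det(I+\mathbf V/\lambda^2)}}.\tag{8}$$
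For a single $\lambda$, this is the Matrix-FreeGrad potential of Mhammedi and Koolen (2020), up to normalization and the value of $\rho$. They set $\lambda$ to the first hint. Mixing lets us choose it in hindsight. Define
$$Q:=\gamma\big(w^\top\mathbf Vw+4\lambda^2\|w\|^2\big),\qquad H:=\frac{h\|w\|}\rho,\qquad\Gamma:=\frac12\ln\det\Big(I+\frac{\mathbf V}{\lambda^2}\Big)+\ln\Big(e+\frac{\sqrt Q+H}{\epsilon\lambda}\Big).\tag{9}$$

**Lemma 10.** *The functions (8) form a betting family, and $(\epsilon P)^\star(w)\le\sqrt{2Q\Gamma}+H\Gamma$ for all $\epsilon,\lambda>0$ and $w\in\mathbb R^d$.*

Matrix-FreeJump is Definition 7 with (8) in place of (7).

**Theorem 11.** *Matrix-FreeJump is scale-free. With (9) evaluated at $(\mathbf V,h,\epsilon)=(\mathbf V_T,L,\epsilon_T)$, it guarantees for all $T\ge1$ and $w\in\mathcal W$ that*
$$R_T(w)\le\inf_{\lambda>0}\big\{\sqrt{2Q\Gamma}+H\Gamma\big\}+\tfrac52L\|w\|+A_T+\tfrac13L\|w\|^3+L\sqrt{K_T}.$$

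*Proof.* Repeat the proof of Theorem 8 with Lemma 10, whose bound is monotone in $\mathbf V$. ∎

The choice $\lambda=L$ gives a bound in terms of $w^\top\mathbf V_Tw$ and $\ln\det(I+\mathbf V_T/L^2)$, with no range ratio. The choice $\lambda^2=V_T$ makes the log-determinant at most $1$, and recovers Theorem 8 up to a factor depending only on $\gamma$.

## 4. Lower Bounds

To isolate the penalty, we grant the learner any constant multiple of
$$I_T(u):=\sqrt{V_T}+Lu\Big(\sqrt{T\ln(e+uT)}+\ln(e+uT)\Big).$$
For fixed $\epsilon$, the first three terms in Theorem 8 are $O(I_T(\|w\|))$.

Our lower bounds take $\mathcal W=\mathbb R$ and use the sequences of Cutkosky and Boahen (2017). A *flat* sequence is $(-1,\dots,-1)$. A *jump* sequence of height $z\ge1$ is $(-1,\dots,-1,z)$. On the latter, $I_T(0)\le z+T$.

**Lemma 12.** *Let $\ell$ be an unbounded profile with prices $\psi,\phi$, and let $0<c<1$ and $C>0$. No algorithm satisfies both of the following for all $T$:*

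1. *$R_T(u)\le CI_T(u)+\psi(cu)$ on flat sequences, for all $u\ge0$;*
2. *$R_T(0)\le C(z+T)+\phi(z)$ on jump sequences, for all heights $z\ge1$.*

The proof is in Appendix C. Together with Lemma 3, this locates the frontier.

**Theorem 13.** *Let $\ell$ be an unbounded profile with prices $\psi,\phi$. Consider the guarantees, for all gradient sequences, $T$ and $w$,*
$$R_T(w)\le CI_T(\|w\|)+\psi(c\|w\|)+\phi(L),\tag{10}$$
$$R_T(w)\le CI_T(\|w\|)+L\,\psi(c\|w\|)+\sum_{t=2}^TL_{t-1}\,\phi(\Delta_t/L_{t-1}).\tag{11}$$
*If $c>1$, each is achievable on every $\mathcal W$ with $C$ depending only on $c$, and (11) is achieved by a scale-free algorithm. If $\ell(s)=\gamma s^{p-1}$ with $\gamma>0$ and $p>1$, the same holds for $c=1$, with $C$ depending only on $p$. If $0<c<1$, neither is achievable on $\mathbb R$ for any $C$.*

*Proof.* For $c>1$, use Lemmas 3, 5 and 6 with $\epsilon_t=1$ and $q=c/(c-1)$, so that $\beta=1/c$. Take $\ell_t=c\ell$ for (10) and $\ell_t=cL_t\ell$ for (11). Convexity and $\psi(0)=\phi(0)=0$ give $c\psi(x)\le\psi(cx)$ and $\sum_t\phi(\Delta_t)\le\phi(L)$.

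For powers, take $q=p/(p-1)$ and $\beta=1$, with $\ell_t=\ell$ or $\ell_t=L_t\ell$.

For $c<1$, either guarantee implies both conditions of Lemma 12, after adding $\phi(1)$ to $C$. ∎

The theorem covers every finite convex superlinear $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi'(0+)>0$. The last condition is harmless, because a multiple of $L$ can be absorbed in $CI_T$. Given such a $\phi$, take for $\ell$ the right derivative of $\phi^\star$. Then $N=\phi^\star$, and (4) gives $(\psi(x)/x)'=\phi^\star(x)/x^2$, which is the formula in the introduction. Here are two examples.

- For $\ell(s)=\gamma s^{p-1}$ and $q=p/(p-1)$, the optimal penalty in (10) is
$$\frac{\gamma\|w\|^p}{p(p-1)}+\frac\gamma q\Big(\frac L\gamma\Big)^q.$$
This removes the logarithms from the power penalties of Cutkosky and Mhammedi (2024). At $p=2$, it shows that the quadratic pair of Zhao et al. (2026) has optimal constants.
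- For $\ell(s)=\ln(1+s)$, we get $\phi(z)=e^z-1-z$ and $\psi(x)\sim\frac12x\ln^2x$, whereas $\phi^\star(x)\sim x\ln x$. Here (11) is an exponential jump penalty of the kind studied by Cutkosky and Boahen (2017).

We now return to Theorem 8. Mhammedi and Koolen (2020) show that $L\sqrt{\max_tB_t}$ in (1) cannot be replaced by $\sqrt{V_T}$ on all sequences. The next result, proved in Appendix C, identifies how much of that term is necessary.

**Theorem 14.** *Let $\mathcal W=\mathbb R$ and $C>0$.*

*(a) Suppose $R_T(u)\le CI_T(u)+u^3/3$ on flat sequences, for all $T$ and $u\ge0$. Then for all integers $n,z$ above a threshold depending only on $C$, some jump sequence of height $z$ and length $T\le n$ has*
$$R_T(0)\ge\tfrac13z\sqrt{\min\{n,z\}}.$$

*(b) Suppose that, for constants $a,a',a''>0$, an algorithm always guarantees*
$$R_T(w)\le CI_T(|w|)+aL|w|^3+L\max_{2\le t\le T}\sqrt{\frac{\min\{a'|G_{t-1}|,\ a''\Delta_t\}}{L_{t-1}}}.$$
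*Then $aa'\ge1/3$ and $aa''\ge2/27$.*

On the sequences in (a), $L\sqrt{K_T}\le z\sqrt{\min\{n,z\}}$, so the minimum in (2) has the right form. Theorem 8 has $(a,a',a'')=(\frac13,1,\frac29)$ and attains equality in both inequalities of (b).

## 5. Application to Smooth Losses

Bounds in terms of $V_T$ give fast rates for smooth losses, such as the logistic loss of a linear model. As Cutkosky and Mhammedi (2024) point out, the term $L\sqrt{\max_tB_t}$ stands in the way of this. Theorem 8 removes the obstacle while remaining scale-free.

**Corollary 15.** *Let each $f_t:\mathbb R^d\to[0,\infty)$ be convex with a $\sigma$-Lipschitz gradient, where $\sigma$ is unknown. For $w\in\mathcal W$, let $\Lambda=\Lambda(\|w\|/\epsilon)$ and $b=\|w\|\sqrt{2\Lambda}+3\epsilon$. FreeJump with the constant schedule satisfies*
$$\sum_{t=1}^T\big(f_t(\hat w_t)-f_t(w)\big)\le2b\sqrt{2\sigma\sum_{t=1}^Tf_t(w)}+2\sigma b^2+2L\Big(\|w\|\big(\Lambda+\tfrac52\big)+\tfrac13\|w\|^3+\sqrt{K_T}\Big).$$

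*Proof.* Call the left side $R$, and assume $R\ge0$. Non-negativity and smoothness give $\|g_t\|^2\le2\sigma f_t(\hat w_t)$. Hence
$$b\sqrt{V_T}\le b\sqrt{2\sigma\textstyle\sum_tf_t(w)}+b\sqrt{2\sigma R}\le b\sqrt{2\sigma\textstyle\sum_tf_t(w)}+\sigma b^2+R/2 .$$
Insert this in Theorem 8 and rearrange. ∎

## References

- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.
- A. Cutkosky and K. Boahen. Online learning without prior information. COLT, 2017.
- A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. NeurIPS, 2024.
- J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. FOCS, 2020.
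- D. van der Hoeven. User-specified local differential privacy in unconstrained adaptive online learning. NeurIPS, 2019.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- D. Martinez-Taboada and A. Ramdas. Empirical Bernstein in smooth Banach spaces. Preprint, 2024.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.
- Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.
- Z. Mhammedi, W. M. Koolen and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. COLT, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. ICML, 2022.
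- Z. Zhang, H. Yang, A. Cutkosky and I. Paschalidis. Improving adaptive online learning using refined discretization. ALT, 2024.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## Appendix A. Proof of Lemma 3

Since $\Psi_t$ is finite and differentiable, its finite conjugate is superlinear and strictly convex. So the minimizer in (5) exists and is unique. Also, $\Psi_t^\star\ge0=\Psi_t^\star(0)$.

Fix $t\ge2$ and $w\in\mathcal W$. Write $x=\|\hat w_t\|$, $y=\|w\|$, $\ell=\ell_{t-1}$ and $\psi=\psi_{t-1}$. By (4),
$$D(y,x):=\psi(y)-\psi(x)-\psi'(x)(y-x)\ \ge\ \int_0^x\Big(1-\frac ys\Big)_+\ell(s)\,ds.\tag{12}$$
Indeed, equality holds for $y\le x$, and for $y>x$ the right side is zero.

*Optimality.* Let $\xi=\psi'(x)\hat w_t/x$, with $\xi=0$ if $x=0$. This is the gradient of $\psi(\|\cdot\|)$ at $\hat w_t$. All summands of $F_{t-1}$ are finite and convex. So there are $\theta\in\partial\Psi_{t-1}^\star(\hat w_t)$ and a sub-gradient $\zeta$ of $(q+1)L_{t-1}\|\cdot\|$ at $\hat w_t$ such that
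$$\langle G_{t-1}+\theta+\xi+\zeta,\ v-\hat w_t\rangle\ge0\qquad\text{for all }v\in\mathcal W.$$
Take $v=0$. Since $\langle\theta,\hat w_t\rangle\ge0$ and $\langle\zeta,\hat w_t\rangle\ge0$, we get $x\psi'(x)\le x\|G_{t-1}\|$. As $\psi'(0)=0$, this proves the first claim.

Now take $v=w$ and use $\langle\xi,w-\hat w_t\rangle\le\psi'(x)(y-x)$. This gives
$$F_{t-1}(w)-F_{t-1}(\hat w_t)\ge\Psi_{t-1}^\star(w)-\Psi_{t-1}^\star(\hat w_t)-\langle\theta,w-\hat w_t\rangle+D(y,x).\tag{13}$$

*One round.* Since $\psi_t\ge\psi_{t-1}$,
$$F_t(w)-F_{t-1}(w)\ge\langle g_t,w\rangle+\Psi_t^\star(w)-\Psi_{t-1}^\star(w)+(q+1)\Delta_ty.\tag{14}$$
By conjugacy, $\hat w_t=\nabla\Psi_{t-1}(\theta)$ and $\Psi_{t-1}(\theta)=\langle\theta,\hat w_t\rangle-\Psi_{t-1}^\star(\hat w_t)$. So (3) gives
$$\Psi_t^\star(w)\ge\langle\theta-\bar g_t,w\rangle-\Psi_t(\theta-\bar g_t)\ge\Psi_{t-1}^\star(\hat w_t)+\langle\theta-\bar g_t,w-\hat w_t\rangle-a_t.\tag{15}$$
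Add (13), (14) and (15), and use $\langle g_t-\bar g_t,w-\hat w_t\rangle\ge-\Delta_t(x+y)$. The result is
$$\langle g_t,\hat w_t\rangle\le F_t(w)-F_{t-1}(\hat w_t)+a_t+J,\qquad J:=\Delta_t(x-qy)-D(y,x).\tag{16}$$

*The jump cost.* We claim that $J\le\int_0^x(\Delta_t-\beta\ell(s))_+\,ds$. By (12),
$$J\le\int_0^x\Big(\Delta_t-\Big(1-\frac ys\Big)_+\ell(s)\Big)ds-qy\Delta_t .$$
The range $s\le qy$ contributes at most $qy\Delta_t$ to the integral. For $s>qy$, we have $1-y/s\ge1-1/q$. This proves the claim with $\beta=1-1/q$.

Now let $\ell$ be a multiple of $s^{1/(q-1)}$, so that $x\psi'(x)=qN(x)$. If $qy\ge x$, then $J\le0$. Otherwise,
$$D(y,x)=\psi(y)+N(x)-y\psi'(x)\ge(1-qy/x)N(x),$$
and therefore
$$J\le(1-qy/x)\big(\Delta_tx-N(x)\big)\le\int_0^x(\Delta_t-\ell(s))_+\,ds .$$
This is the claim with $\beta=1$.

*Summation.* Apply (16) with $w=\hat w_{t+1}$ and sum over $t=2,\dots,T$. The $F$-terms telescope to $\min_{\mathcal W}F_T-\min_{\mathcal W}F_1$. We have $F_1\ge0$ because $\|G_1\|=L_1$, and the first round costs nothing because $\hat w_1=0$. Bounding $\min_{\mathcal W}F_T$ by its value at the comparator gives (6). ∎

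## Appendix B. Proofs for Section 3

We use two elementary facts. The first follows from the power series of the logarithm, and the second is a Gaussian integral:
$$\ln(1+r)\ge r-\frac{r^2}{2(1-\delta)}\quad(|r|\le\delta<1),\qquad\int_0^\infty\big(1-e^{-V/(2\mu^2)}\big)d\mu=\sqrt{\pi V/2}.\tag{17}$$

### B.1 Proof of Lemma 5

Write $P_t=P(\,\cdot\,;\bar{\mathbf V}_t,L_t)$ and $m_t=m(\bar{\mathbf V}_t,L_t)$. An even convex function is minimized at $0$, so $P_t\ge0=P_t(0)$.

Difference quotients of the convex integrand are monotone in the step size. For steps in $[-1,1]$ they lie between the quotients for steps $\pm1$, which are integrable by (E3). By dominated convergence, $P_t$ is differentiable and may be differentiated under the integral sign.

Lower $h$ from $L_t$ to $L_{t-1}$, apply (E1) with $g=-\bar g_t$, and integrate over $\lambda$. This gives
$$P_t(\theta-\bar g_t)\le P_{t-1}(\theta)-\langle\bar g_t,\nabla P_{t-1}(\theta)\rangle+m_t-m_{t-1}.$$
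Multiplying by $\epsilon_{t-1}\ge\epsilon_t$ yields (3) with $a_t=\epsilon_{t-1}(m_t-m_{t-1})$. By (E2),
$$0\le m_t\le\big(1+\sqrt{\pi/2}\big)\sqrt{V_t}\le2.26\sqrt{V_t},$$
which settles the constant schedule.

For the decaying schedule, the rounds $2\le t\le T$ with $k_{t-1}=k$ form an interval. On it, $V_t\le(2^{k+1}+1)L^2\le3\cdot2^kL^2$. Its costs therefore telescope to at most
$$\frac{2.26\sqrt3\,\epsilon L}{(k+1)(k+2)}.$$
The sum over $k\ge0$ is less than $4\epsilon L$. ∎

### B.2 Proof of Lemma 6

The function $v\mapsto\cosh\sqrt v$ is a power series with positive coefficients. Hence it is convex and increasing on $[0,\infty)$, and (7) is even, convex and differentiable in $\theta$. It is clearly non-increasing in $h$.

*(E1).* The case $\lambda\le h$ is trivial. Otherwise, put $\eta=1/\lambda$, $\nu(\eta)=\eta^2/(2(1-\eta h))$ and $S=\|\theta\|$. Write $\langle g,\theta\rangle=Sz$ with $|z|\le\|g\|$. We must show
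$$e^{-\nu(\eta)\|g\|^2}\cosh\Big(\eta\sqrt{S^2+2Sz+\|g\|^2}\Big)\le\cosh(\eta S)+\eta z\sinh(\eta S).$$
For fixed $S$ and $\|g\|$, the left side is convex in $z$ and the right side is affine. So we may assume $z=\pm\|g\|$. By (17) with $\delta=\eta h$, the left side is then
$$\tfrac12e^{\eta S}e^{\eta z-\nu(\eta)z^2}+\tfrac12e^{-\eta S}e^{-\eta z-\nu(\eta)z^2}\le\tfrac12e^{\eta S}(1+\eta z)+\tfrac12e^{-\eta S}(1-\eta z),$$
and the last expression equals the right side.

*(E2).* The range $\lambda\le h$ contributes $h$. On the rest, use $\lambda(\lambda-h)\ge(\lambda-h)^2$ and (17).

*(E3) and the conjugate.* We have $P(\theta)=\chi(\|\theta\|)$, where
$$\chi(S)=\int_0^{1/h}\frac{\cosh(\eta S)-1}{\eta^2}\,e^{-\nu(\eta)V}d\eta<\infty .$$
Since $(\epsilon P)^\star(w)=\epsilon P^\star(w/\epsilon)$, we may assume $\epsilon=1$. We may also assume $u:=\|w\|>0$. Set
$$\Lambda=\Lambda(u),\qquad\mu=\sqrt{\frac V{2\Lambda}},\qquad\eta_0=\frac1{h+\mu},\qquad S_0=(2\mu+h)\Lambda=\sqrt{2V\Lambda}+h\Lambda .$$
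For $\eta<\eta_0$, we have $1/\eta-h>\mu$. Hence $\nu(\eta)V\le\eta\mu\Lambda$, and so
$$\eta S_0-\nu(\eta)V\ge\Lambda\eta/\eta_0 .$$
We use $e^{-b}\sinh a\ge\sinh(a-b)$ for $b\ge0$, and
$$\frac{\sinh v}v=e^v\,\frac{1-e^{-2v}}{2v}\ge\frac{e^v}{1+2v}\qquad(v>0).$$
These give
$$\chi'(S_0)\ge\int_0^{\eta_0}\sinh(\Lambda\eta/\eta_0)\frac{d\eta}\eta=\int_0^\Lambda\frac{\sinh v}v\,dv\ge\frac{e^\Lambda-1}{1+2\Lambda}.$$
Let $l=\ln(e+u)\ge1$. Then $e^\Lambda-1=7ul$ and $\Lambda\le\ln(7l(e+u))\le\ln7-1+2l$. Thus $1+2\Lambda\le3+4l\le7l$, and $\chi'(S_0)\ge u$.

As $\chi$ is convex and non-negative, it follows that $\chi(S)\ge u(S-S_0)$ for all $S\ge0$. Therefore $P^\star(w)\le uS_0$. ∎

### B.3 Proof of Lemma 10

Let $\mathbf M=\gamma(\lambda^2I+\mathbf V)$. The maximum in (8) is non-negative, even and convex in $\theta$, and non-increasing in $h$. Its maximizer $\eta_*$ is unique, so $E_\lambda$ is differentiable with $\nabla E_\lambda=E_\lambda\eta_*$.

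*(E1).* This is the one-step inequality of Mhammedi and Koolen (2020), which we prove for our value of $\rho$. Let $g\ne0$ and put
$$r=\langle\eta_*,g\rangle\in[-\rho,\rho],\qquad z=g^\top\mathbf M^{-1}g,\qquad\tau=\frac1{1+\gamma z}.$$
Consider a feasible $\eta$ and let $v=\langle\eta,g\rangle$. The old objective at $\eta$ falls short of its maximum by at least
$$\tfrac12(\eta-\eta_*)^\top\mathbf M(\eta-\eta_*)\ge\frac{(v-r)^2}{2z}.$$
The update adds $v-\gamma v^2/2$ to the objective. So the maximum increases by at most
$$\max_{v\in\mathbb R}\Big\{v-\frac{\gamma v^2}2-\frac{(v-r)^2}{2z}\Big\}=\tau\Big(r-\frac{\gamma r^2}2\Big)+\frac{1-\tau}{2\gamma}.$$
The determinant is multiplied by $1/\tau$. Since $\ln\tau\le\tau-1$ and $1-1/\gamma=3\rho$, the increase of $\ln E_\lambda$ is at most
$$\tau\Big(r-\frac{\gamma r^2}2\Big)+(1-\tau)\Big(-\frac{3\rho}2\Big).$$
This is a convex combination of two numbers, each at most $\ln(1+r)$. For the first, use (17) and $\gamma\ge1/(1-\rho)$. For the second, use $\ln(1+r)\ge-\rho/(1-\rho)$ and $\rho<1/3$. So $E_\lambda$ is multiplied by at most $1+r$, which is (E1).

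*(E2).* Use $\det(I+\mathbf V/\lambda^2)\le e^{\operatorname{tr}\mathbf V/\lambda^2}$ and (17).

*(E3) and the conjugate.* The maximum in (8) is at most $\min\{\rho\|\theta\|/h,\ \|\theta\|^2/(2\lambda^2)\}$, so $P$ is finite. Fix $w\ne0$ and $\lambda>0$, and put
$$\alpha=\frac{\epsilon\lambda}{\sqrt{\det(I+\mathbf V/\lambda^2)}},\qquad\frac1s=\sqrt{\frac Q{2\Gamma}}+H,\qquad y=s\langle w,\theta\rangle-\frac{s^2Q}2 .$$
The point $\eta=sw$ is feasible, since $s\le1/H$. Keeping only the scales in $[\lambda,2\lambda]$ gives $\epsilon P(\theta)\ge\alpha(e^y-1)_+$.

Since $\Gamma\ge1$, we have $\alpha e^\Gamma\ge\sqrt Q+H\ge1/s$. It follows that $\alpha(e^y-1)_+\ge(y-\Gamma)/s$. This is trivial for $y\le\Gamma$, and for $y>\Gamma$ it follows from $e^y-1\ge e^\Gamma(y-\Gamma)$. Hence, for every $\theta$,
$$\langle w,\theta\rangle-\epsilon P(\theta)\le\frac{sQ}2+\frac\Gamma s\le\sqrt{2Q\Gamma}+H\Gamma .\qquad∎$$

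## Appendix C. Proofs for Section 4

Let $x_t$ be the prediction after $t-1$ gradients equal to $-1$, and put $W_t=x_1+\dots+x_t$. On a flat sequence, $R_T(u)=uT-W_T$. On a jump sequence of length $t$ and height $z$, $R_t(0)=zx_t-W_{t-1}$.

### C.1 Proof of Lemma 12

Suppose both conditions hold, and let $b=c^{-1/2}>1$. The function $\psi'$ is continuous, non-decreasing and unbounded. So for any $t_0>0$ we can pick $r_1<r_2<\cdots$ with
$$\psi'(r_t)=b(t+t_0).$$
Choose $t_0$ so large that every $r\ge r_1$ satisfies
$$r\ge1,\qquad\ell(r)\ge1,\qquad C\big(1+\psi'(1)+\ln r\big)\le(b-1)r .$$

We show by induction that $W_{t-1}\le N(r_t)$. This is clear for $t=1$. Assume it for $t$, and consider the jump of height $z=\ell(r_t)$. Monotonicity of $\ell$ gives
$$\phi(z)=zr_t-N(r_t),\qquad t\le\psi'(r_t)\le\psi'(1)+z\ln r_t .$$
Condition 2 and the induction hypothesis give $zx_t\le zr_t+C(z+t)$. Therefore
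$$x_t\le r_t+C\big(1+\psi'(1)+\ln r_t\big)\le br_t .$$
On the other hand, (4) gives
$$N(r_{t+1})-N(r_t)\ge r_t\big(\psi'(r_{t+1})-\psi'(r_t)\big)=br_t .$$
So $W_t\le N(r_{t+1})$, which completes the induction.

Now let $r=r_{T+1}$ and $u=b^2r$, so that $cu=r$. On the flat sequence, (4) gives
$$R_T(u)\ge b^2rT-N(r)=\psi(cu)+br\big((b-1)T-1-t_0\big).$$
Since $\ell$ is unbounded, $\psi'(r)/\ln r\to\infty$, and so $\ln r_{T+1}=o(T)$. Hence $I_T(u)=o(rT)$, and condition 1 fails for large $T$. ∎

### C.2 Proof of Theorem 14

*(a)* The assumption at $u=\sqrt j$ gives $W_j\ge(\frac23-o(1))j^{3/2}$ as $j\to\infty$, at a rate depending only on $C$. Let $M=\max_{t\le n}(zx_t-W_{t-1})$. For $t\le n$,
$$W_t+M\le(1+1/z)(W_{t-1}+M).$$
With $j=\min\{n,z\}$, this gives $W_j\le M\big((1+1/z)^j-1\big)$. For large $j$ we have $W_j>0$, and hence $M>0$. Since $j\le z$,
$$(1+1/z)^j-1\le e^{j/z}-1\le(e-1)j/z .$$
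Therefore
$$M\ge\Big(\frac2{3(e-1)}-o(1)\Big)z\sqrt j,$$
and $2/(3(e-1))>1/3$.

*(b)* On a jump sequence, the guarantee gives $zx_t-W_{t-1}\le C(z+t)+z\sqrt{a't}$. Letting $z\to\infty$ shows that $x_t\le C+\sqrt{a't}$. On the flat sequence with $u=\sqrt{a'T}$, we then have
$$\tfrac13\sqrt{a'}\,T^{3/2}-O(T)\le R_T(u)\le a(a'T)^{3/2}+o(T^{3/2}).$$
Thus $aa'\ge1/3$.

Finally, the profile $\ell(s)=4s^2/(9a'')$ has
$$\phi(z)=z\sqrt{a''z},\qquad\psi(x)=\frac{2x^3}{27a''}.$$
If $aa''<2/27$, then $ax^3=\psi(cx)$ for some $c<1$. The guarantee would then imply both conditions of Lemma 12, which is impossible. ∎
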